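# A Short Proof of the Characterization of Partial Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

A partial classifier outputs exactly one number infinitely often on each language of a given class, and no number infinitely often on any other language. Case, Kinber, Sharma and Stephan showed that a class of computable languages has such a classifier iff its index set is $\Sigma_3$, whether or not negative data is available. Their proof relies on Friedberg's enumeration theorem and on the $\Sigma_3$-completeness of cofiniteness. The present paper gives a proof that needs neither. The classifier is defined in two lines from an arbitrary $\Sigma_3$ formula, and a counting argument shows that its recurring output is unique.

## 1 Introduction

Suppose that a machine is shown the elements of a language $A$ one at a time and has to signal whether $A$ lies in a class $\mathcal A$. The classes for which this is possible depend on what is accepted as a signal.

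Gold [6] made convergence the criterion of success for learning, and Wiehagen and Smith [11] used it for classification. Stephan [10] studied one-sided classifiers, which have to converge only on members of the class. Osherson, Stob and Weinstein [8] weakened convergence in another way. Their partial learner repeats one correct index infinitely often and every other index finitely often. Case, Kinber, Sharma and Stephan [3] carried this idea over to classification.

> *Partial Classification*: If $A\in\mathcal A$, exactly one number is output infinitely often. If $A\notin\mathcal A$, no number is.

They proved that three conditions on a class $\mathcal A$ of computable languages are equivalent [3, Theorems 5.6 and 5.8]:

- $\mathcal A$ is partially classifiable from positive data;
- the index set $\{e: W_e\in\mathcal A\}$ is $\Sigma_3$;
- $\mathcal A$ is partially classifiable from positive and negative data.

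They also noted that the first two remain equivalent for recursively enumerable languages. Their paper does not label any one result as its main theorem. We take it to be this characterization, which is announced in their introduction and has their longest proof, and we prove all of it. Their other results, such as those on mind changes and oracles, are not treated here.[^1]

The difficulty lies in the words "exactly one". A language has many indices $e$, and the $\Sigma_3$ formula for $W_e\in\mathcal A$ may have many witnesses $x$. The proof in [3] removes each ambiguity with a separate theorem. It makes $e$ unique by Friedberg's enumeration of the recursively enumerable sets without repetition [5], a priority construction. It makes $x$ unique by a reduction to the index set of the cofinite sets [9, Corollary IV.3.5], a movable marker construction.

We leave both ambiguities in place. An auxiliary machine is allowed to repeat any number of pairs $\langle e,x\rangle$ infinitely often. The classifier merely reports how many earlier outputs of this machine were smaller than the current one. One paragraph about this count replaces both constructions.

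Several ideas come from earlier work. The tests applied to a pair $\langle e,x\rangle$, which become more demanding each time the pair is output, are adapted from [3]. The link between the third level of the hierarchy and sequences that do not tend to infinity is classical; see Kechris [7, Section 23.A]. The closest relative of our uniqueness argument is the partial learner for computable measures of Barmpalias and Stephan [2, Section 2.3]; see also [1, Theorem 1.8]. It selects the least index that is making progress and pads it beyond the stages at which smaller indices made progress. Our count is a stripped-down form of that idea. It needs no padding function and no knowledge of how the sequence was produced, so it makes the index and the witness unique in a single step.

Section 2 gives the definitions and the counting fact. Section 3 proves the characterization for positive data, and Section 4 adds negative data. The $\Sigma_3$ upper bounds in these two sections are the routine quantifier counts of [3], included to make the proof complete. The simplification is in the construction of the classifier.

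[^1]: Theorem numbers and comparisons refer to the full-length version of [3]. We have not examined the text of the journal version [4].

## 2 Basic Definitions and a Counting Fact

Languages are subsets of $\mathbb N$ and are identified with their characteristic functions. We write $W_e$ for the $e$-th recursively enumerable set, $W_{e,s}$ for its part enumerated within $s$ steps, and $\langle\cdot,\cdot\rangle$ for a computable bijection from $\mathbb N^2$ to $\mathbb N$. A set is $\Sigma_3$ if it has the form $\{e:(\exists x)(\forall y)(\exists z)\,[P(e,x,y,z)]\}$ with $P$ computable.

A *text* for $A$ is an infinite sequence over $\mathbb N\cup\{\#\}$ in which the numbers that occur are exactly the elements of $A$. It need not be computable. The *informant* for $A$ is the sequence $A(0)A(1)\ldots$. For a finite string $\sigma$, its length is $|\sigma|$ and the set of numbers in it is $range(\sigma)$. The symbol $\prec$ means "is a proper prefix of".

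A *classifier* is a total computable function $H$ from strings to numbers. Its output on an infinite sequence $T$ consists of the values $H(\sigma)$ for $\sigma\prec T$, in order of length. A number *recurs* in a sequence if it occurs there infinitely often.

Throughout, the universe $\mathcal U$ is either the class of all computable languages or the class of all recursively enumerable languages.

**Definition 2.1** A classifier $H$ *partially classifies* $\mathcal A\subseteq\mathcal U$ *from text* if, for every $A\in\mathcal U$ and every text $T$ for $A$,

- exactly one number recurs in the output of $H$ on $T$ when $A\in\mathcal A$;
- no number recurs in the output of $H$ on $T$ when $A\notin\mathcal A$.

Partial classification *from informant* is defined in the same way, with the informant for $A$ in place of $T$.

The following fact turns "at least one" into "exactly one".

**Fact 2.2** *Let $a_0,a_1,\ldots$ be natural numbers and let $b_t=|\{s<t: a_s<a_t\}|$. If no number recurs in $(a_t)$, then none recurs in $(b_t)$. If some number recurs in $(a_t)$, then exactly one recurs in $(b_t)$.*

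**Proof** If no number recurs in $(a_t)$, then for each $k$ almost all $a_t$ exceed $a_0,\ldots,a_k$, so $b_t\to\infty$. Otherwise let $u$ be the least number that recurs. Only finitely many terms, say $c$ of them, are smaller than $u$. At every position $t$ after these terms, either $a_t=u$ and $b_t=c$, or $a_t>u$ and $b_t$ is at least the number of occurrences of $u$ before $t$. The first case happens infinitely often, and the lower bound in the second case tends to infinity with $t$. So $c$ recurs in $(b_t)$ and no other number does. ∎

## 3 Partial Classification From Positive Data

By Fact 2.2, it is enough to build a machine that repeats some number infinitely often precisely on the texts for members of the class. For this it suffices to output, at each step, the least candidate that passes its current tests.

**Theorem 3.1** (Case, Kinber, Sharma and Stephan [3]) *A class $\mathcal A\subseteq\mathcal U$ is partially classifiable from text iff $\{e:W_e\in\mathcal A\}$ is $\Sigma_3$.*

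**Proof** ($\Leftarrow$): Take any computable $P$ with
$$W_e\in\mathcal A\;\Leftrightarrow\;(\exists x)(\forall y)(\exists z)\,[P(e,x,y,z)].$$
Say that the number $\langle e,x\rangle$ *passes test $y$* on $\sigma$ if
$$[\,y\in range(\sigma)\Leftrightarrow y\in W_{e,|\sigma|}\,]\;\wedge\;(\exists z\le|\sigma|)\,[P(e,x,y,z)].$$
Define, by recursion on $|\sigma|$,
$$
\begin{aligned}
N(\sigma)&=\text{the least $i$ that passes on $\sigma$ every test } y<|\{\tau\prec\sigma: N(\tau)=i\}|,\\
H(\sigma)&=|\{\tau\prec\sigma: N(\tau)<N(\sigma)\}|.
\end{aligned}
$$
A number that $N$ has not yet output has no test to pass. So the search for $i$ halts, and $N$ and $H$ are total and computable.

Let $T$ be a text for a language $A$. For fixed $i$ and $y$, the outcome of test $y$ for $i$ is eventually constant along $T$. Call $i$ *correct* if, for every $y$, this final outcome is a pass. Thus $\langle e,x\rangle$ is correct iff $W_e=A$ and $(\forall y)(\exists z)\,[P(e,x,y,z)]$. Hence a correct number exists iff $A\in\mathcal A$.

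- Let $A\notin\mathcal A$. A number recurring in the output of $N$ would pass every test infinitely often, and so would be correct. Therefore no number recurs.
- Let $A\in\mathcal A$, and let $i$ be correct. If $i$ does not recur in the output of $N$, then only finitely many tests are ever required of $i$. From some point on it passes them all, so $N(\sigma)\le i$ for almost all $\sigma\prec T$. Therefore some number recurs in either case.

By Fact 2.2, applied to the output of $N$ on $T$, the classifier $H$ partially classifies $\mathcal A$.

($\Rightarrow$): Let $H$ be any partial classifier for $\mathcal A$ from text. Let $T_e$ be the text for $W_e$ whose entry at position $\langle y,s\rangle$ is $y$ if $y\in W_{e,s}$ and $\#$ otherwise. Its prefix $T_e[t]$ of length $t$ is computable from $e$ and $t$, and
$$W_e\in\mathcal A\;\Leftrightarrow\;W_e\in\mathcal U\;\wedge\;(\exists u)(\forall s)(\exists t>s)\,[H(T_e[t])=u].$$
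In the recursively enumerable universe the first conjunct is always true. In the computable universe it is equivalent to $(\exists d)\,[C(e,d)]$, where
$$C(e,d)\;\Leftrightarrow\;(\forall y,s)(\exists t>s)\,[W_{d,t}(y)\ne W_{e,t}(y)]$$
states that $W_d$ is the complement of $W_e$. So the index set is defined by a conjunction of two $\Sigma_3$ conditions and is $\Sigma_3$. ∎

The classifier of [3] has one further feature: its recurring output names an index of the input language. This can be kept by outputting $\langle N(\sigma),H(\sigma)\rangle$. On a text for $A\in\mathcal A$, the proof of Fact 2.2 shows that exactly one pair recurs, namely $\langle u,c\rangle$. Since $u=\langle e,x\rangle$ recurs in the output of $N$, it is correct, and so $W_e=A$. On a text for any other language no pair recurs.

## 4 Partial Classification From Positive and Negative Data

Informants require no second construction. One only has to check that, in the computable universe, they lead to the same bound on the index set.

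**Theorem 4.1** (Case, Kinber, Sharma and Stephan [3]) *Let $\mathcal U$ be the class of computable languages. For $\mathcal A\subseteq\mathcal U$ the following are equivalent:*

(a) *$\{e:W_e\in\mathcal A\}$ is $\Sigma_3$;*

(b) *$\mathcal A$ is partially classifiable from text;*

(c) *$\mathcal A$ is partially classifiable from informant.*

**Proof** (a $\Rightarrow$ b): This is part of Theorem 3.1.

(b $\Rightarrow$ c): Replace each entry $A(y)$ of the informant by $y$ if $A(y)=1$ and by $\#$ if $A(y)=0$. The result is a text for $A$, on which the given classifier can be run.

(c $\Rightarrow$ a): Let $H$ partially classify $\mathcal A$ from informant. Let $R(e,d,n,u)$ be the $\Sigma_1$ condition
$$(\exists t)\,\big[\{0,\ldots,n\}\subseteq W_{e,t}\cup W_{d,t}\;\wedge\;H(W_{e,t}(0)\ldots W_{e,t}(n))=u\big].$$
If $W_d$ is the complement of $W_e$, the inclusion holds for all large $t$, and whenever it holds $W_{e,t}$ agrees with $W_e$ on $0,\ldots,n$. In that case $R(e,d,n,u)$ is equivalent to $H(W_e(0)\ldots W_e(n))=u$. With $C$ as in the proof of Theorem 3.1, it follows that
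$$W_e\in\mathcal A\;\Leftrightarrow\;(\exists d,u)\,\big[C(e,d)\wedge(\forall s)(\exists n>s)\,[R(e,d,n,u)]\big].$$
Both conjuncts are $\Pi_2$, so the whole condition is $\Sigma_3$. ∎

## References

[1] George Barmpalias, Nan Fang and Frank Stephan: Equivalences between Learning of Data and Probability Distributions, and their Applications. arXiv:1801.02566, 2018.

[2] George Barmpalias and Frank Stephan: Algorithmic Learning of Probability Distributions from Random Data in the Limit. arXiv:1710.11303, 2017.

[3] John Case, Efim Kinber, Arun Sharma and Frank Stephan: On the Classification of Computable Languages. Full-length version of the paper in *Proceedings of STACS 1997*, Springer LNCS 1200 (1997) 225–236.

[4] John Case, Efim Kinber, Arun Sharma and Frank Stephan: On the Classification of Recursive Languages. *Information and Computation* 192 (2004) 15–40.

[5] Richard M. Friedberg: Three Theorems on Recursive Enumeration. *Journal of Symbolic Logic* 23 (1958) 309–316.

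[6] E. Mark Gold: Language Identification in the Limit. *Information and Control* 10 (1967) 447–474.

[7] Alexander S. Kechris: *Classical Descriptive Set Theory.* Springer-Verlag, 1995.

[8] Daniel N. Osherson, Michael Stob and Scott Weinstein: *Systems That Learn.* MIT Press, 1986.

[9] Robert I. Soare: *Recursively Enumerable Sets and Degrees.* Springer-Verlag, 1987.

[10] Frank Stephan: On One-Sided Versus Two-Sided Classification. *Archive for Mathematical Logic* 40 (2001) 489–513.

[11] Rolf Wiehagen and Carl H. Smith: Generalization versus Classification. *Journal of Experimental and Theoretical Artificial Intelligence* 7 (1995).
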